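# On the Slow Local Convergence of Population EM for Large Gaussian Mixtures Fitted to Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding components to a Gaussian mixture often slows EM down drastically. Is this bad luck, or is it unavoidable? We study the local rate of population EM in a fixed dimension $d$. Suppose the data have all moments and a log density with $\beta$ derivatives of polynomial growth. Let $K$ be the smallest number of fitted components that carry half of the weight. For mixtures with one shared, learned spherical variance, we prove that at *every* local maximum with $K$ large, at least $K^{1-\epsilon}$ eigenvalues of the convergence rate matrix lie within $K^{-2\beta/d+\epsilon}$ of one. If the assumption holds for all $\beta$, the local time scale of EM therefore grows faster than any power of $K$. The exponent is optimal over the smoothness class for $d=1,2$, and optimal within a factor of ten in every dimension. The cause is accuracy: in this model, every fixed point with small variance approximates the score of the data to high order. For unrestricted covariances we prove the case $\beta=1$ of the bound for the top eigenvalue. The data need not come from a mixture, and nothing is assumed about overlap.

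## 1 EM with Many Components

Gaussian mixtures are often used to approximate a density that has no particular cluster structure. Let $p$ be the density of the data on $\mathbb R^d$, let $\phi_j$ be the density of $\mathcal N(\mu_j,\Sigma_j)$, and write

$$q=\sum_{j=1}^k\pi_j\phi_j,\qquad r_j=\frac{\pi_j\phi_j}{q},\qquad L(\Theta)=\int p\ln q .$$

All weights $\pi_j$ are positive. We consider two standard models.

---
**Population EM for maximizing $L(\Theta)$:**

* **E-step:** Let $X\sim p$ and $P(Z=j\mid X)=r_j(X)$.
* **M-step:** Set $\pi_j\leftarrow P(Z=j)$ and $\mu_j\leftarrow E[X\mid Z=j]$. Then, with the new means:
  1. **Shared variance** ($\Sigma_j=\sigma^2I$): set $\sigma^2\leftarrow E|X-\mu_Z|^2/d$.
  2. **Free covariances:** set $\Sigma_j\leftarrow\mathrm{Cov}(X\mid Z=j)$.
---

Near a fixed point, the error is multiplied at each step by the derivative $M'$ of this map. It satisfies [1, 2]

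$$I-M'=\mathcal I_c^{-1}\mathcal I_o. \tag{1}$$

Here $\mathcal I_o=-\nabla^2L$ is the observed information. The complete information $\mathcal I_c\succ0$ is minus the Hessian of the EM bound, and $\mathcal I_o\preceq\mathcal I_c$. We call the eigenvalues $\gamma_1\le\gamma_2\le\dots\le1$ of (1) the *gaps*. An error along an eigenvector with a small gap $\gamma>0$ takes about $1/\gamma$ iterations to shrink by a constant factor. All gaps are nonnegative at a local maximum. By the min–max principle, $\gamma_n\le\tau$ whenever $\mathcal I_o\le\tau\mathcal I_c$ on an $n$-dimensional space of directions.

Salakhutdinov, Roweis and Ghahramani [1] asked when bound optimizers such as EM are slow. On image patches they saw EM lose several orders of magnitude in speed between 5 and 50 components, and attributed this to overlap. It is known that EM is fast when the overlap is small [3, 4], or when it starts near a well-separated true mixture [5, 6]. It can be slow when the data come from a mixture with fewer components than the model [7, 8, 9]. One can also construct moderately separated mixtures that are almost indistinguishable [10]. None of this determines the rate for a general density, because the overlap is something EM *learns*. The components could shrink as their number grows and keep the missing information moderate.

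We show that this cannot happen for smooth data. For an integer $\beta\ge1$, call $p$ **$\beta$-smooth** if it has finite moments of all orders, $\ell=\ln p$ is $C^\beta$, and for some $A\ge1$,

$$|\partial^\alpha\ell(x)|\le A(1+|x|)^A\qquad(1\le|\alpha|\le\beta).$$

Gaussians, products of logistic densities, and densities $e^{-U}$ with $U$ a strongly convex polynomial are $\beta$-smooth for every $\beta$. Components of negligible weight say little about the fit, so we measure its size by

$$K=\text{the smallest number of components whose weights sum to at least }1/2 .$$

For equal weights, $K=\lceil k/2\rceil$.

**Theorem 1.** *Let $p$ be $\beta$-smooth and $\epsilon>0$. There is $K_0$ such that, at every local maximum of $L$ in the shared-variance model with $K\ge K_0$, at least $K^{1-\epsilon}$ eigenvalues of $M'$ lie in*

$$\big[\,1-K^{-2\beta/d+\epsilon},\ 1\,\big].$$

Section 2 develops two tools that apply to both models. Section 3 proves Theorem 1 and a weaker bound for free covariances. Section 4 examines how far the rate can be improved.

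The constant $K_0$, and all constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, $\beta$, $A$, bounds on the moments of $p$, and auxiliary exponents such as $\epsilon$. They never depend on $k$ or on the fixed point. We write $\|\cdot\|$ for the $L^2$ norm under the law of $(X,Z)$.

## 2 Behavior at a Fixed Point

What does stationarity say about the fitted density? Define the scores and the score error

$$s_j(x)=\Sigma_j^{-1}(\mu_j-x),\qquad s=\nabla\ln q=\sum_jr_js_j,\qquad u=\nabla\ell-s .$$

At a fixed point, the density of $X$ given $Z=j$ is $p\phi_j/q$, whose score is $s_j+u$. Integration by parts gives, for Lipschitz $f$,

$$E[f(X)(s_j+u)(X)\mid Z=j]=-E[\nabla f(X)\mid Z=j]. \tag{2}$$

Taking $f=1$ and using the update for the means gives $E[u\mid Z]=0$. Taking for $f$ the coordinates of $s_j$ gives

$$E[u\cdot s_Z]=E\,\mathrm{tr}\,\Sigma_Z^{-1}-E|s_Z|^2 .$$

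The right side vanishes by the variance update of either model. Since $s=E[s_Z\mid X]$, we have $E[u\cdot s]=0$, and so

$$\|u\|^2+\|s\|^2=\|\nabla\ell\|^2\lesssim1. \tag{3}$$

Moreover $\|u\|^2=E[u\cdot(\nabla\ell-V_Z)]$ for any vectors $V_1,\dots,V_k$. Conditioning on $X$ and applying Cauchy–Schwarz yields

$$\|u\|\le\big\|\nabla\ell-E[V_Z\mid X]\big\|. \tag{4}$$

Thus *the fitted score is at least as accurate as any field that can be assembled from the responsibilities.* This is the argument of Céa's lemma for finite elements. Stein's identity was used in a related way in [11, 8], for Gaussian mixture data with known variance.

When do the weights become redundant? Along $\pi_j(t)=\pi_j(1+tc_j)$ with $Ec_Z=0$, the density $q$ is linear in $t$, so

$$\mathcal I_c=Ec_Z^2,\qquad \mathcal I_o=\|E[c_Z\mid X]\|^2. \tag{5}$$

A dimension count produces many slow directions of this kind.

**Lemma 1.** *Consider a fixed point of either model. Let $R,B\ge1$, $0<\kappa\le1$ and $m\in\mathbb N$. Suppose that a set $\mathcal J$ of components has total weight at least $3/4$, that $\Sigma_j^{-1}\preceq B^2I$ for $j\in\mathcal J$, and that*

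$$P\big(Z\in\mathcal J,\ \text{and}\ |X|>R\ \text{or}\ |s_Z(X)|>B\big)\le\tau .$$

*Then at least $K-C(RB/\kappa)^d$ gaps are at most $C(\kappa^{2m}+\tau)$, where $C=C(d,m)$.*

*Proof.* Let $\mathcal B_j$ be the set of $x$ with $|x|>R$ or $|s_j(x)|>B$. Remove from $\mathcal J$ every $j$ with $P(X\in\mathcal B_j\mid Z=j)>4\tau$. Weight at least $1/2$ remains, hence at least $K$ components. We consider vectors $c$ supported on these.

Partition the ball $|x|\le R$ using $O((RB/\kappa)^d)$ cubes of diameter $\kappa/B$. For a cube $Q$, let $\mathcal J_Q$ contain the remaining $j$ for which $|s_j|\le B$ somewhere in $Q$. For these $j$ we have $|s_j|\le2B$ throughout $Q$. Hence $\phi_j$ varies on $Q$ by at most a factor $e^2$, and its derivatives of order $m$ are $O(B^m\phi_j)$ there.

Require that $Ec_Z=0$, and that for each $Q$ all derivatives of order less than $m$ of $\sum_{j\in\mathcal J_Q}c_j\pi_j\phi_j$ vanish at the center of $Q$. These are $O((RB/\kappa)^d)$ linear conditions. Taylor's theorem gives

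$$\Big|\sum_{j\in\mathcal J_Q}c_jr_j(x)\Big|\lesssim\kappa^m\sum_j|c_j|r_j(x)\qquad(x\in Q).$$

Every other term of $E[c_Z\mid X=x]$ has $x\in\mathcal B_j$. By Cauchy–Schwarz, for all $x$,

$$E[c_Z\mid X=x]^2\lesssim\sum_jc_j^2r_j(x)\big(\kappa^{2m}+1_{\mathcal B_j}(x)\big).$$

Integrating against $p$ and using (5) gives $\mathcal I_o\lesssim(\kappa^{2m}+\tau)\mathcal I_c$. ∎

## 3 Two Mixture Models

### 3.1 Shared Variance

Lemma 1 will handle fits whose components are much wider than $K^{-1/d}$. For narrower components we show that the fit is forced to be very accurate, and that this accuracy makes the means slow.

Write $Y=\mu_Z$ and $W=(Y-X)/\sigma=\sigma s_Z(X)$. At a fixed point, $E[W\mid Z]=0$ and $E|W|^2=d$. Since $Y=E[X\mid Z]$, both $E|Y|^2$ and $\sigma$ are bounded. Fix $0<\eta\le1/(4\beta)$ and, for small $\sigma$, put

$$h=\sigma^{1-\eta},\qquad \delta=\sigma\|u\|+h^\beta .$$

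By (3), $\delta\lesssim h$. Call a smooth function $f$ *tame* if $\sup|\partial^\alpha f|\lesssim h^{-|\alpha|}$ for every $\alpha$, including $\alpha=0$. Sums and products of tame functions are tame.

The next lemma, proved in the appendix, says that the responsibilities reproduce tame functions almost as accurately as $q$ reproduces $p$. It assumes nothing about the arrangement of the means.

**Lemma 2.** *At a fixed point with $\sigma$ sufficiently small, there are a smooth function $\tilde\ell$ and linear maps $\mathcal U,\mathcal V$ preserving tameness such that:*

*(a) $\sigma^\eta\nabla\tilde\ell$ is tame and $\sigma\|\nabla\ell-\nabla\tilde\ell\|\lesssim h^\beta$;*

*(b) $\|E[\mathcal Uf(Y)\mid X]-f(X)\|\lesssim\delta^{1-\eta}$ for tame $f$;*

*(c) $\|E[f(Y)W_1-\mathcal Vf(Y)\mid X]\|\lesssim\delta^{1-\eta}$ for tame $f$ supported in a fixed ball.*

**Theorem 2.** *Let $p$ be $\beta$-smooth and $\epsilon>0$. Every fixed point of the shared-variance model with $\sigma\le1$ satisfies*

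$$\int p\,|\nabla\ln p-\nabla\ln q|^2\lesssim\sigma^{2\beta-2-\epsilon}.$$

*Proof.* By (3) we may assume that $\sigma$ is small. Apply Lemma 2(b) to each coordinate of $\sigma^\eta\nabla\tilde\ell$, and take $V_j=(\mathcal U\nabla\tilde\ell)(\mu_j)$ in (4). With Lemma 2(a), this gives

$$\delta\lesssim h^\beta+h\,\delta^{1-\eta}.$$

Either $\delta\lesssim h^\beta$, or $\delta\lesssim h^{1/\eta}\le h^\beta$. In both cases

$$\delta\lesssim h^\beta. \tag{6}$$

Thus $\|u\|^2\lesssim\sigma^{2\beta-2-2\beta\eta}$, and $\eta$ is arbitrarily small. ∎

Kruijer, Rousseau and van der Vaart [12], and Shen, Tokdar and Ghosal [13], show that *some* mixture of bandwidth $\sigma$ approximates a smooth density to high order. The construction of $\mathcal U$ borrows their idea of repeatedly correcting a convolution. Theorem 2 obtains high order at *every* fixed point, including saddles and poor local maxima.

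We now turn accuracy into slowness. If the fit has almost no ripple, then moving a patch of means has almost the same effect as reweighting them.

**Proposition 1.** *At a local maximum with $\sigma$ sufficiently small, at least $c_0h^{-d}$ gaps are $O(h^{2\beta(1-\eta)})$, for a constant $c_0>0$.*

*Proof.* Let $b$ be tame and supported in a fixed ball. Define the direction $v(b)$ by

$$\mu_j(t)=\mu_j+t\sigma b(\mu_j)e_1,\qquad\pi_j(t)=\pi_j(1+tc_j),\qquad c_j=\mathcal Vb(\mu_j)-E\,\mathcal Vb(Y).$$

It is linear in $b$. Abbreviate $b(Y)$ to $b$. Up to a constant, the complete log likelihood is $\ln(1+tc_Z)-|W+tbe_1|^2/2$. Differentiating twice, and using $E[W\mid Z]=0$, gives

$$\mathcal I_c=E[c_Z^2+b^2],\qquad \mathcal I_o=\|E[c_Z-bW_1\mid X]\|^2+E[b^2(1-W_1^2)].$$

The function $E[c_Z-bW_1\mid X]$ is the centered version of $E[\mathcal Vb(Y)-bW_1\mid X]$. By Lemma 2(c), the first term of $\mathcal I_o$ is $O(\delta^{2-2\eta})$.

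For the second term, (2) gives $E[1-W_1^2\mid Z]=\sigma E[u_1W_1\mid Z]$. Since $E[u\mid Z]=0$, that term equals

$$\sigma E\Big[u_1\,E\big[b^2W_1-\mathcal V(b^2)(Y)\mid X\big]\Big]=O(\delta^{2-\eta}).$$

By (6), therefore,

$$\mathcal I_c(v(b))\ge Eb(Y)^2,\qquad\mathcal I_o(v(b))\le\tau:=Ch^{2\beta(1-\eta)}. \tag{7}$$

It remains to count directions. Choose a fixed ball containing $Y$ with probability at least $1/2$, and take a grid of cubes of side $h$. For each cube $Q$ meeting the ball, let $b_Q$ be a rescaled bump with values in $[0,1]$, supported inside $Q$ and equal to one on the concentric cube of side $h/2$. Put $w_Q=Eb_Q(Y)^2$. Averaging over shifts of the grid, we can arrange that $\sum_Qw_Q\ge w:=2^{-d-1}$.

All the sums $\sum_Q\pm b_Q$ are tame with the same constants. Averaging (7) over the signs gives $\sum_Q\mathcal I_o(v(b_Q))\le\tau$. Each term is nonnegative, because we are at a local maximum. Keep the cubes with

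$$w_Q>0\quad\text{and}\quad\mathcal I_o(v(b_Q))\le2\tau w_Q/w .$$

Their $w_Q$ sum to at least $w/2$. Suppose there are $n$ of them. The density $p$ is bounded on fixed balls, since $\nabla\ell$ is locally bounded and $\int p=1$. Hence

$$w/2\le P(|X-Y|>h)+Cnh^d\le d\sigma^{2\eta}+Cnh^d,$$

which gives $n\gtrsim h^{-d}$.

Use the basis $v(b_Q)/\sqrt{w_Q}$ for the span of the kept directions. The bumps have disjoint supports, so (7) gives $\mathcal I_c\succeq I$ in this basis. The matrix of $\mathcal I_o$ is positive semidefinite with trace at most $2\tau n/w$. It therefore has at least $n/2$ eigenvalues at most $4\tau/w$, and the min–max principle applies. ∎

For wider components we need a tail estimate, also proved in the appendix.

**Lemma 3.** *Fix $\xi,N>0$. At a fixed point with $K$ sufficiently large and $\sigma\ge K^{-1/d}$, some set $\mathcal J$ of total weight at least $3/4$ satisfies*

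$$P(Z\in\mathcal J,\ |W|>K^{2\xi})\lesssim K^{-N}.$$

**Proof of Theorem 1.** Fix $0<\xi<1/(5d)$.

Suppose first that $\sigma\ge K^{-1/d+5\xi}$. Apply Lemma 1 with the set from Lemma 3 and with

$$R=K^\xi,\qquad B=K^{2\xi}/\sigma,\qquad\kappa=K^{-\xi}.$$

Then $(RB/\kappa)^d\le K^{1-d\xi}$. The moment assumption gives $P(|X|>R)\lesssim K^{-N}$. Taking $m$ and $N$ large, at least $K/2$ gaps are below $K^{-2\beta/d}$ once $K$ is large.

Suppose instead that $\sigma<K^{-1/d+5\xi}$. By Proposition 1, at least $c_0K^{(1-5d\xi)(1-\eta)}$ gaps are

$$O\big(K^{-(2\beta/d)(1-5d\xi)(1-\eta)^2}\big).$$

Choose $\xi$ and $\eta$ small in terms of $\epsilon$, and then $K_0$ large. ∎

### 3.2 Free Covariances

With free covariances the components can differ greatly in size and shape, and we have no analogue of Lemma 2. The tools of Section 2 still give the first-order law.

**Theorem 3.** *Let $p$ be $1$-smooth and $\epsilon>0$. At every fixed point of the free-covariance model with $K$ sufficiently large, $M'$ has an eigenvalue at least $1-K^{-2/d+\epsilon}$.*

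*Proof.* Put $\xi=\epsilon/8$, and suppose that $\gamma:=\gamma_1>K^{-2/d+8\xi}$. Let $J\ge1$ be a constant bounding $\|\nabla\ell\|^2$.

Translating all means along $e_a$ has $\mathcal I_c=E(\Sigma_Z^{-1})_{aa}$ and $\mathcal I_o=-E\,\partial_a^2\ln q$. Summing over $a$, integrating by parts and using $E[u\cdot s]=0$,

$$\gamma\,E\,\mathrm{tr}\,\Sigma_Z^{-1}\le E[\nabla\ell\cdot s]=\|s\|^2\le J .$$

So the set $\mathcal J$ of components with $\mathrm{tr}\,\Sigma_j^{-1}\le\Lambda:=4J/\gamma$ has weight at least $3/4$. Put $B=K^\xi\sqrt\Lambda$ and $b=B/\sqrt d$.

We next bound the tails of $s_j$. Fix $j\in\mathcal J$, a coordinate $a$ and an integer $n\ge1$. Let

$$\zeta=s_j(X)\cdot e_a,\qquad f(\zeta)=\mathrm{sign}(\zeta)\min\{1,|\zeta/b|^{2n+1}\}.$$

Write $E_j$ and $P_j$ for conditioning on $Z=j$. By (2),

$$E_j[\zeta f]\le\Lambda E_jf'+E_j|fu_a| .$$

The following inequalities hold pointwise:

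$$\Lambda f'\le\tfrac12\zeta f+C_n\Lambda^{n+1}b^{-2n-1},\qquad |fu_a|\le\tfrac14\zeta f+u_a^2/b .$$

For the first, split at $\zeta^2=2(2n+1)\Lambda$. For the second, use $b|f|\le|\zeta|$. Since $\zeta f\ge b$ when $|\zeta|\ge b$, we obtain

$$P_j(|\zeta|\ge b)\lesssim(\Lambda/b^2)^{n+1}+E_ju_a^2/b^2 .$$

Sum over $a$, average over $j$, use (3), and take $n$ large. This gives

$$P(Z\in\mathcal J,\ |s_Z|>B)\lesssim\gamma K^{-2\xi}.$$

Now apply Lemma 1 with $R=K^\xi$, $\kappa=K^{-\xi}$ and $m$ large. We have $(RB/\kappa)^d\lesssim K^{1-d\xi}$, and both $\kappa^{2m}$ and $P(|X|>R)$ are $O(\gamma K^{-2\xi})$. So for large $K$ some gap is $O(\gamma K^{-2\xi})$. This contradicts the minimality of $\gamma$. ∎

## 4 Limits on Improving the Rate

Could EM be even slower than Theorem 1 says, throughout the smoothness class? In one and two dimensions the exponent is exact.

**Theorem 4.** *Fix $d$ and $\beta$. There are densities $p_n$, all $\beta$-smooth with the same $A$ and the same moment bounds, for which the shared-variance model has global maxima with $K\to\infty$ and*

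$$\gamma_1\gtrsim\begin{cases}K^{-2\beta/d},&d=1,2,\\ K^{-20\beta/d},&d\ge3.\end{cases}$$

The examples, given in the appendix, place the means on a lattice and make the components just wide enough for the mixture to be $\beta$-smooth.

Can the slowdown in Theorem 1 be removed by standard remedies? We consider three.

*Preprocessing.* Translation and whitening were proposed in [1] to accelerate other bound optimizers. A fixed invertible affine map preserves $\beta$-smoothness, so here it changes only $K_0$.

*Low-rank corrections.* Parameter expansion with $n$ working parameters [16] changes $\mathcal I_c$ by a matrix of rank at most $n$. The old and new forms agree on a subspace of codimension at most $n$. Hence at least $K^{1-\epsilon}-n$ slow eigenvalues remain.

*Extrapolation.* Suppose that $t$ steps multiply the linearized error by $F(M')$, where $F$ is a polynomial of degree $t$ with $F(1)=1$ and $|F|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $F(1-\gamma)\ge1-2t^2\gamma$. Halving the error along a slow eigenvector then needs $t\ge\frac12K^{\beta/d-\epsilon/2}$.

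## 5 Discussion

For large shared-variance mixtures fitted to smooth data, slow local convergence follows from the fixed point equations themselves. *Wide components make the weights redundant. Narrow components are forced to fit so accurately that the means become redundant.* The exponent $2\beta/d$ is also the exponent at which mixtures approximate $\beta$-smooth densities in Kullback–Leibler divergence, under the tail conditions of [12, 13]. This resembles Schaback's trade-off between error and conditioning in kernel interpolation [14], with the difference that here the algorithm chooses the centers and the bandwidth.

The condition that $K$ be large is usually a consequence of fitting well. Suppose that shared-variance mixtures converge to $p$ in $L^1$ while $K$ stays bounded. Some weight then stays bounded below, and its component cannot collapse, spread out or escape. Passing to a subsequence shows that $p=\nu*\mathcal N(0,\sigma^2I)$ for some $\sigma>0$ and some measure $\nu$ with an atom. For every other $p$, consistent fits have $K\to\infty$.

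Our results concern the population likelihood and the local rate in parameter space. The slow directions have little effect on the likelihood, so the likelihood may level off long before the parameters settle. The bounds are asymptotic in $K$ for fixed $d$, and give no numerical prediction for the 64-dimensional experiment of [1]. For free covariances we have proved only the exponent $2/d$. Whether it grows with $\beta$ in that model remains open.

# A Appendix

**Smoothing the log density.** Let $R_\sigma=\sigma^{-\eta/A}$. The event $|X|>R_\sigma$ has probability $O(\sigma^N)$ for every $N$. On $|x|\le4R_\sigma$, the derivatives of $\ell$ of orders $1$ to $\beta$ are $O(\sigma^{-\eta})$.

Take a smooth cutoff $\chi$ equal to one on $|x|\le3$ and zero on $|x|\ge4$. Take a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1$ to $\beta$. Let $\tilde\ell$ be the convolution of $\chi(x/R_\sigma)(\ell(x)-\ell(0))$ with this kernel at scale $h$.

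Then $\sigma^\eta\nabla\tilde\ell$ is tame. Taylor's theorem gives $|\nabla\ell-\nabla\tilde\ell|\lesssim\sigma^{-\eta}h^{\beta-1}=h^\beta/\sigma$ on $|x|\le2R_\sigma$. The rest of space contributes $O(\sigma^N)$ to the norm. This proves Lemma 2(a).

**Posterior moments.** The posterior law of $W$ has cumulant generating function

$$\Psi_x(t)=\ln E[e^{t\cdot W}\mid X=x]=\tfrac12|t|^2+\ln q(x+\sigma t)-\ln q(x).$$

Let $\tilde\Psi_x$ be the last expression with $\tilde\ell$ in place of $\ln q$. Put $m_\alpha(x)=\partial_t^\alpha e^{\tilde\Psi_x(t)}|_{t=0}$. Each $m_\alpha$ is a polynomial in the functions $\sigma^{|\nu|}\partial^\nu\tilde\ell$ with $|\nu|\ge1$, so it is tame. Also $m_0=1$. Set $T=20\sqrt d+6$ and

$$a(x)^2=\int_{|t|\le4T}|\nabla\Psi_x-\nabla\tilde\Psi_x|^2\,dt=\sigma^2\int_{|t|\le4T}|(s-\nabla\tilde\ell)(x+\sigma t)|^2\,dt .$$

**Claim 1:** *For small $\sigma$:*

*(i) $E[a(X)^2;\ |X|\le R_\sigma]\lesssim\delta^2$.*

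*(ii) $E[\,|W|\mid X=x]\lesssim1+a(x)$.*

*(iii) If $a(x)\le1$, then all posterior moments of $W$ are bounded, and*

$$\sup_{|t|\le T}|\Psi_x-\tilde\Psi_x|\lesssim a(x)^{1-\eta},\qquad|E[W^\alpha\mid X=x]-m_\alpha(x)|\lesssim a(x)^{1-\eta}.$$

*Proof.* For $|x|\le R_\sigma$ and $|t|\le4T$ we have $p(x)\le2p(x+\sigma t)$, since $\ell$ changes by $O(h)$. Changing variables bounds the expectation in (i) by $C\sigma^2\|s-\nabla\tilde\ell\|^2\lesssim\delta^2$.

A convex function is bounded on a ball by a constant times its mean absolute value on the doubled ball [17]. Apply this to $\Psi_x$ minus its mean over $|t|\le4T$. Poincaré's inequality and $\Psi_x(0)=0$ then give

$$|\Psi_x(t)|\lesssim1+a(x)\qquad(|t|\le2T). \tag{8}$$

Part (ii) follows from Jensen's inequality and $e^{|W_i|}\le e^{W_i}+e^{-W_i}$.

If $a(x)\le1$, then (8) bounds all moments of the posterior tilted by $e^{t\cdot W}$, for $|t|\le T$. Hence every derivative of $\Psi_x$ is bounded on that ball, as is every derivative of $\tilde\Psi_x$. On a fixed ball, the Gagliardo–Nirenberg inequality [18] states that

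$$\sup|\partial^\alpha G|\lesssim\|G\|_{L^2}^{1-\theta}\|G\|_{C^n}^{\theta},\qquad\theta=\frac{|\alpha|+d/2}{n+d/2},\quad n>|\alpha| .$$

Apply it to $G=\nabla(\Psi_x-\tilde\Psi_x)$, with $n$ so large that $\theta\le\eta$. Every derivative of $\Psi_x-\tilde\Psi_x$ is then $O(a(x)^{1-\eta})$. So is the difference itself, since it vanishes at zero. Differentiating $e^{\Psi_x}-e^{\tilde\Psi_x}$ at zero completes (iii). ∎

**Proof of Lemma 2(b,c).** Choose an integer $n\ge\beta/\eta$, so that $(\sigma/h)^n=\sigma^{\eta n}\le\delta$. For $\nu\in\{0,e_1\}$ define

$$\mathcal T_\nu f=\sum_{|\alpha|<n}\frac{\sigma^{|\alpha|}}{\alpha!}\,m_{\alpha+\nu}\,\partial^\alpha f .$$

These maps preserve tameness. Let $f$ be tame, and supported in a fixed ball if $\nu=e_1$. We claim that

$$\|E[f(Y)W^\nu\mid X]-\mathcal T_\nu f(X)\|\lesssim\delta^{1-\eta}. \tag{9}$$

Where $a(x)\le1$, expand $f(x+\sigma W)$ by Taylor's theorem. By Claim 1(iii), the pointwise error is $O(a(x)^{1-\eta}+\sigma^{\eta n})$. Where $a(x)>1$, both terms in (9) are $O(a(x))$ by Claim 1(ii). Claim 1(i) and Jensen's inequality now bound the contribution of $|X|\le R_\sigma$. On $|X|>R_\sigma$, both terms are $O((1+|X|)/\sigma)$, by the support condition when $\nu=e_1$. This region contributes $O(\sigma^N)$ for every $N$, which proves (9).

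Write $\mathcal T_0=I+\sigma^\eta\mathcal N$. The map $\mathcal N$ preserves tameness. Set

$$\mathcal U=\sum_{i=0}^{n-1}(-\sigma^\eta\mathcal N)^i,\qquad\mathcal V=\mathcal U\,\mathcal T_{e_1}.$$

Then $\mathcal T_0\mathcal Uf=f+O(\sigma^{\eta n})$. So (9), applied to $\mathcal Uf$ with $\nu=0$, proves (b). Part (c) follows from (9) with $\nu=e_1$, together with (b) applied to $\mathcal T_{e_1}f$. ∎

**Proof of Lemma 3.** Choose a constant $C_1$ with $P(|Y|\le C_1)\ge0.9$.

If $\sigma\ge K^{-\xi}$, let $\mathcal J=\{j:|\mu_j|\le C_1\}$. The event in the lemma implies $|X|>K^\xi-C_1$, and the moment assumption suffices.

Now suppose $\sigma<K^{-\xi}$, so that $\sigma$ is small. Call $y$ *regular* if

$$\big|\Psi_y(t)-|t|^2/2\big|\le1\qquad(|t|\le T).$$

On this ball, $\tilde\Psi_y(t)=|t|^2/2+O(h)$. By Claim 1 and $\delta\lesssim h$, the point $X$ is regular with probability at least $0.9$. Also $P(|W|>10\sqrt d)\le0.01$.

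Partition space into cubes of diameter $\sigma$, and select one regular point in each cube that has one. Let $\mathcal J$ consist of those $j$ for which $|\mu_j|\le C_1$ and $\mu_j$ is within $(10\sqrt d+1)\sigma$ of a selected point. Its weight is at least $3/4$. Assign each $j\in\mathcal J$ to one such point $y$. Only $O(\sigma^{-d})=O(K)$ points are used.

For $|t|\ge T$, convexity and $\Psi_y(0)=0$ give

$$\Psi_y(t)\ge\frac{|t|}{T}\Big(\frac{T^2}2-1\Big)\ge(10\sqrt d+2)|t| .$$

Consequently

$$r_j(y+\sigma t)=r_j(y)\exp\big(t\cdot(\mu_j-y)/\sigma-\Psi_y(t)\big)\le r_j(y)e^{-|t|}.$$

Summing over $j$, and using $\sum_jr_j(y)\le1$ at each selected point, we find that for every $x$,

$$\sum_{j\in\mathcal J}r_j(x)\,1\{|x-\mu_j|>\sigma K^{2\xi}\}\lesssim Ke^{-K^{2\xi}} .$$

Integrate against $p$. ∎

**Proof of Theorem 4.** Take a lattice $\Gamma$ whose shortest nonzero vector has length one. Take $\rho\ge1$ such that every closed ball of radius $\rho$ contains $d+1$ affinely independent points of $\Gamma$.

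For $d=1,2$, the integer and hexagonal lattices allow $\rho=1$. For every $d$, Rogers [15] gives a lattice whose covering radius is at most three times its packing radius, hence at most $3/2$. It allows $\rho=\sqrt{10}$. Indeed, if the lattice points in such a ball lay in a hyperplane, the ball would contain a closed ball of radius $3/2$ with no lattice point. We prove that $\gamma_1\gtrsim K^{-2\beta\rho^2/d}$.

*The example.* For large $\Omega$, define $\sigma$ by $\sigma^2\Omega^2=2\beta\ln\Omega$. Let the means be the points with $|\mu|\le1/\sigma$ in the lattice

$$\{\mu:\ \Omega\mu\cdot v\in2\pi\mathbb Z\ \text{ for all }v\in\Gamma\}.$$

Take $\pi_j\propto e^{-|\mu_j|^2/2}$ and $p=q$. This is a global maximum, with $\pi_j\asymp\Omega^{-d}e^{-|\mu_j|^2/2}$ and $K\asymp\Omega^d$.

*Smoothness.* Let $g$ be the density of $\mathcal N(0,(1+\sigma^2)I)$. Without the restriction $|\mu|\le1/\sigma$, Poisson summation would give $q/g$ equal to a constant of order one times

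$$\sum_{v\in\Gamma}\exp\Big(-\frac{\sigma^2\Omega^2|v|^2}{2(1+\sigma^2)}+\frac{i\Omega v\cdot x}{1+\sigma^2}\Big).$$

The terms with $|v|=1$ have size $\asymp\Omega^{-\beta}$. The sum is therefore $1+o(1)$, with bounded derivatives up to order $\beta$. In particular $q\lesssim g$, which bounds the moments.

On $|x|\le1/(2\sigma)$, the omitted means change $q/g$ and these derivatives by $O(e^{-c/\sigma^4})$. On $|x|>1/(2\sigma)$ we have $|W|\le3|x|/\sigma$, so differentiating $\Psi_x$ at zero gives

$$|\partial^\alpha\ln q|\lesssim(|x|/\sigma^2)^{|\alpha|}\lesssim|x|^{3|\alpha|}.$$

Thus the densities are uniformly $\beta$-smooth.

*The gap.* A general direction has the form $\pi_j(1+tc_j)$, $\mu_j+t\sigma b_j$, $\sigma(1+t\zeta)$. Its complete score is $c_Z-b_Z\cdot W+\zeta(|W|^2-d)$. Since $p=q$,

$$\mathcal I_c=\sum_j\pi_j(c_j^2+|b_j|^2)+2d\zeta^2,\qquad\mathcal I_o=\int\dot q^2/q\gtrsim\int\dot q^2/g .$$

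Put $\lambda=2(1+\sigma^2)/(2+\sigma^2)$, $\bar\sigma=\sigma/\sqrt\lambda$ and $x=\lambda y$. Completing the square turns $\pi_j\phi_j(x)/\sqrt{g(x)}$ into $a_j$ times the $\mathcal N(\mu_j,\bar\sigma^2I)$ density at $y$, where

$$a_j\asymp\pi_je^{|\mu_j|^2/(4+2\sigma^2)}\asymp\Omega^{-d/2}\sqrt{\pi_j}.$$

With $W'=(\mu_j-y)/\bar\sigma$ we have $W=\sqrt\lambda\,W'-\sigma\mu_j/(2+\sigma^2)$, and this shift is bounded. So the complete score equals $c_j'+b_j'\cdot W'+\lambda\zeta(|W'|^2-d)$, where

$$|c_j|+|b_j|\lesssim|c_j'|+|b_j'|+|\zeta| .$$

The Fourier transform of $\dot q/\sqrt g$ in $y$ is then $e^{-\bar\sigma^2|\omega|^2/2}H(\omega)$, with

$$H=H_0-i\bar\sigma\,\omega\cdot H_1-\lambda\zeta\bar\sigma^2|\omega|^2H_2,\qquad(H_0,H_1,H_2)=\sum_ja_j\,(c_j',b_j',1)\,e^{i\omega\cdot\mu_j}.$$

Each $H_i$ is periodic under $\Omega\Gamma$. Let $\mathcal E$ be the integral of $|H|^2$ over the ball $|\omega|\le\rho\Omega+1$. Plancherel's theorem gives

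$$\mathcal I_o\gtrsim e^{-\sigma^2(\rho\Omega+1)^2}\mathcal E\gtrsim\Omega^{-2\beta\rho^2}\mathcal E. \tag{10}$$

It remains to show $\mathcal I_c\lesssim\mathcal E$. For $v\in\Gamma$ with $|v|=1$,

$$H(\omega+\Omega v)+H(\omega-\Omega v)-2H(\omega)=-2\lambda\zeta\bar\sigma^2\Omega^2H_2(\omega).$$

Since $\sum a_j\asymp1$ and $\sum a_j|\mu_j|\lesssim1$, we have $|H_2|\gtrsim1$ on a fixed neighborhood of zero. Integrating there gives $\zeta^2(\sigma\Omega)^4\lesssim\mathcal E$.

By Parseval's identity, the integral of $|H_2|^2$ over a period cell is $\asymp\Omega^d\sum a_j^2\asymp1$. A bounded number of cells cover the ball. Hence the integral of $|H_0-i\bar\sigma\omega\cdot H_1|^2$ over the ball is also $O(\mathcal E)$.

For every $\omega$, the coset $\omega+\Omega\Gamma$ has $d+1$ affinely independent points in the ball. Their differences, divided by $\Omega$, belong to a fixed finite set. As $\bar\sigma\Omega\ge1$, the values of $H_0-i\bar\sigma\omega\cdot H_1$ at these points bound $|H_0|+|H_1|$ up to a constant. Integrating over a period cell and using Parseval's identity again,

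$$\sum_j\pi_j(c_j'^2+|b_j'|^2)\lesssim\mathcal E .$$

Thus $\mathcal I_c\lesssim\mathcal E$, and (10) gives $\gamma_1\gtrsim\Omega^{-2\beta\rho^2}\asymp K^{-2\beta\rho^2/d}$. ∎
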